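\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\renewcommand\labelenumi{(\roman{enumi})}
\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\D}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\sn}[1]{\langle #1\rangle}

\title{\LARGE \bf Tame and Wild Flat Outputs of Two-Input Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any two linear flat outputs of a linear system can be converted into each other by exchanging one component at a time. We settle the corresponding nonlinear question for analytic discrete-time systems with two inputs, where the intermediate flat outputs are specified by integrable 1-forms and may be singular at the equilibrium. We derive a finite necessary and sufficient test for the existence of such a conversion. The test always succeeds for two forward-flat outputs, and for two backward-flat outputs. Once shifts in both directions are admitted, however, every such system that is flat around an equilibrium has uncountably many mutually inconvertible flat outputs. Inconvertible pairs remain even if all transformations of any fixed memory are allowed as additional steps. Moreover, the group of all changes of the flat output maps onto a free group of uncountable rank.
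\end{abstract}

\section{INTRODUCTION}

A flat output, in the sense of Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, parameterizes all trajectories of a control system by free signals. In discrete time, the parameterization and its inverse may involve past as well as future values \cite{DKS}, \cite{GM}. Restricting the direction of the shifts leads to forward-flat and backward-flat systems, for which tests are available \cite{KDS}, \cite{SKSback}. Schrotshamer, Kolar and Sch\"oberl \cite{SKS} introduced the second class, and showed how an $(x,u)$-flat output of a two-input system determines a linearization by prolongations and prelongations. For systems with more inputs, see \cite{SKSmulti}.

A flat system has many flat outputs, and both the dimension and the singularities of the linearizing feedback depend on the choice. It is therefore a basic problem to understand how they are related. In the algebraic approach \cite{AKM}, \cite{Kal}, the differentials of two flat outputs differ by a unimodular matrix of shift operators, which the Euclidean algorithm factors into elementary matrices. In the linear case, every intermediate step is again a flat output. Thus, all linear flat outputs arise from a single one by exchanging one component at a time. In signal processing, this is the factorization into lifting steps \cite{DS}. In the nonlinear case, the intermediate 1-forms need not be integrable, and the question is whether some other, arbitrarily long factorization avoids this. Its classical counterpart is the tameness problem for polynomial automorphisms, with a positive answer in two variables \cite{Jung} and a negative one in three \cite{SU}.

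In this contribution, we answer the question for analytic systems with two inputs. First, we show that a conversion by exchanges, if there is one, can be found by a bounded number of integrability tests (Theorem~\ref{thm:test}). As a consequence, all forward-flat outputs of a system are equivalent, and so are all backward-flat outputs. Second, we show that this fails when both kinds of shifts interact. For instance,
\begin{equation}\label{eq:intro}
\begin{aligned}
x^{1,+}&=u^1\\
x^{2,+}&=x^3-u^1(x^1+x^2x^3)\\
x^{3,+}&=u^2
\end{aligned}
\end{equation}
has the flat outputs $(x^1,x^2)$ and $(x^1+x^2x^3,x^3)$, and no sequence of exchanges connects them. Such wild pairs exist for every two-input system that is flat around an equilibrium, including the linear ones. They persist if arbitrary transformations of a fixed memory are added to the exchanges (Theorem~\ref{thm:wild}). Third, we construct invariants of flat outputs with values in a free group of uncountable rank (Theorem~\ref{thm:group}).

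The proofs treat prolongations and prelongations as steps in two trees. These are the trees of lattices of Serre \cite{Serre}. Subsets of a product of two trees with connected fibers were studied by Guirardel \cite{Gui}. Our wild transformations generalize the duality between the vertices and the sides of a polygon, which underlies the pentagram map \cite{Sch}, and they are analytic analogues of the elementary equivalences of Williams \cite{Wil}. The idea of obtaining quotients of a transformation group by counting special factors is borrowed from the theory of Cremona groups \cite{BLZ}. We are not aware of earlier results of this kind for flat outputs. Our test compares two given flat outputs and does not decide whether a system is flat. Nothing is claimed for three or more inputs.

Section~\ref{sec:def} fixes the notion of equivalence, and Section~\ref{sec:trees} translates it into a connectivity problem. Section~\ref{sec:main} contains the main results and two examples, one of which includes the sampled Brockett integrator.

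\paragraph*{Notation}
Superscripts denote components, and $h_{[k]}=\delta^kh$ is the $k$th shift of a function or 1-form. Subscripts such as $[k,l]$ and $[\le k]$ denote ranges of shifts. The span of a family of 1-forms is written as $\sn{\,\cdot\,}$.

\section{FLAT OUTPUTS AND THEIR EQUIVALENCE}\label{sec:def}

We consider systems
\begin{equation}\label{eq:sys}
x^+=f(x,u)\,,\quad \dim(x)=n\,,\quad \dim(u)=2\,,
\end{equation}
which are analytic near an equilibrium and satisfy $\Rank(\partial_uf)=2$ and $\Rank(\partial_{(x,u)}f)=n$ there. As in \cite{DKS}, we choose two functions $\zeta=g(x,u)$ such that $(f,g)$ is a local diffeomorphism, and use the coordinates $(\ldots,\zeta_{[-1]},x,u,u_{[1]},\ldots)$.

Let $\mathcal O$ be the ring of analytic germs at the equilibrium that depend on finitely many coordinates. Let $\K$ be its quotient field, and $\M$ the $\K$-vector space spanned by the coordinate differentials. The shift $\delta$ acts bijectively on $\K$ and $\M$ and commutes with $\D$. All spans and dimensions are taken over $\K$. A subspace $Q\subset\M$ is \emph{integrable} if $\D\omega\in\M\wedge Q$ for all $\omega\in Q$. Sums and shifts of integrable subspaces are integrable.

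\begin{defn}\label{def:flat}
A pair $y\in\mathcal O^2$ is a \emph{flat output around the equilibrium} if
\begin{equation}\label{eq:param}
x=\Psi_x(y_{[-R_1,R_2-1]})\,,\quad u=\Psi_u(y_{[-R_1,R_2]})
\end{equation}
with analytic maps $\Psi_x,\Psi_u$ and multi-indices $R_1,R_2$. Its \emph{difference} is $d=\#R-n$, where $\#R$ is the sum of all entries of $R_1$ and $R_2$, chosen minimal. It is \emph{forward-flat} if it depends only on $x,u_{[\ge0]}$ and \eqref{eq:param} holds with $R_1=0$. It is \emph{backward-flat} if it depends only on $\zeta_{[\le-1]},x,u$ and \eqref{eq:param} holds with $R_2=0$.
\end{defn}

The difference is the dimension of the linearizing feedback associated with $y$, see \cite{SKS}. The shifts of $\D y$ span $\M$. They are also independent: a relation and its shifts would give $\dim\sn{\D y_{[-k,k]}}\le2k+\mathrm{const}$, whereas this space contains $4k-\mathrm{const}$ coordinate differentials. Hence, $\D y$ is a flat coframe in the following sense.

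\begin{defn}\label{def:coframe}
A \emph{flat coframe} is a pair $\omega=(\omega^1,\omega^2)$ in $\M$ such that $\sn{\omega^1}$ and $\sn{\omega^2}$ are integrable and the shifts $\omega^j_{[k]}$, $k\in\mathbb Z$, form a basis of $\M$.
\end{defn}

By the Frobenius theorem, $\omega^j$ is proportional to an exact differential near each of its regular points. Flat coframes thus describe flat outputs that may be singular at the equilibrium. We identify a flat output with its differential.

\begin{defn}\label{def:equiv}
Two flat coframes differ by an \emph{exchange} if a component of one is a multiple of a shift of a component of the other. They are \emph{equivalent}, or \emph{tame} relative to each other, if they are connected by finitely many exchanges. Otherwise they are \emph{wild} relative to each other. They are related with \emph{memory at most $L$} if the components of each are linear combinations of the shifts $-L,\ldots,L$ of the other.
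\end{defn}

Exchanges include the shift of one component, and all invertible substitutions $\bar y^1=y^1$, $\bar y^2=h(y^2,y^1_{[-k,k]})$ with arbitrarily large $k$.

\begin{rem}
Our positive results provide intermediate flat coframes, whose regularity at the equilibrium is not claimed. Our negative results exclude even singular intermediate steps. They also exclude chains of smooth flat outputs around the equilibrium. Indeed, one can pass to Taylor series, and the proofs of inequivalence are unchanged if $\mathcal O$ consists of formal power series.
\end{rem}

\section{The Past and the Future of a Flat Output}\label{sec:trees}

From now on, we assume that \eqref{eq:sys} has a flat coframe. With $X=\sn{\D x}$, the past and the future of the system are
\begin{align*}
P_\Sigma&=\sn{\D\zeta_{[\le-1]},\D x}=\textstyle\sum_{k\le0}\delta^kX\,,\\
F_\Sigma&=\sn{\D x,\D u_{[\ge0]}}=\textstyle\sum_{k\ge0}\delta^kX\,.
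\end{align*}
Here we have used that $u$ is a function of $x$ and $x^+$. Clearly, $P_\Sigma\cap F_\Sigma=X$ and $P_\Sigma+F_\Sigma=\M$.

A \emph{past lattice} is a subspace $P$ with $\delta^{-1}P\subset P$ and $\delta^{-k}P_\Sigma\subset P\subset\delta^kP_\Sigma$ for some $k$. Let $T_+$ be the graph whose vertices are the classes $p=\{\delta^kP:k\in\mathbb Z\}$. Two vertices are adjacent if they have representatives with $P\subsetneq P'\subsetneq\delta P$. \emph{Future lattices} $F$, their classes $q$, and the graph $T_-$ are defined in the same way, with $\delta^{-1}$ and $F_\Sigma$ in place of $\delta$ and $P_\Sigma$. A one-fold prolongation of the system moves its past along an edge of $T_+$, and a one-fold prelongation moves its future along an edge of $T_-$.

Every flat coframe defines lattices $P_\omega=\sn{\omega_{[\le0]}}$ and $F_\omega=\sn{\omega_{[\ge0]}}$, with classes $p_\omega$ and $q_\omega$. All statements below have a mirror image, in which $\delta$ is replaced by $\delta^{-1}$ and past and future are interchanged.

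\begin{lem}\label{lem:tree}
The graph $T_+$ is a tree. For past lattices $P,P'$ with classes $p,p'$, we have $\dim(\delta P/P)=2$ and the following.
\begin{enumerate}
\item The vertices of the segment $[p,p']$ are the classes of $P+\delta^kP'$, $k\in\mathbb Z$. They are also the classes of $P\cap\delta^kP'$, $k\in\mathbb Z$.
\item If $P\subset P'$, then $\dist(p,p')\le\dim(P'/P)$, with equality if $\delta P\not\subset P'$. If $\delta^{-L}P\subset P'\subset\delta^LP$, then $\dist(p,p')\le2L$.
\item If $P$ and $P'$ are integrable, so is $P\cap P'$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a flat coframe $\omega$. The series $\sum_{j}\sum_{k\le k_0}a_{jk}\omega^j_{[k]}$ form a two-dimensional vector space over the discretely valued skew field $\K((\delta^{-1}))$. Its $\K[[\delta^{-1}]]$-lattices correspond bijectively to the past lattices, since both are described by the $\delta^{-1}$-invariant subspaces of the quotients $\delta^kP_\omega/\delta^{-k}P_\omega$. The correspondence preserves sums, intersections and shifts.

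We use two facts from \cite[Ch.~II, \S1.1]{Serre}, which do not require commutativity. The classes of lattices form a tree. Moreover, any two lattices have bases of the form $(e_1,e_2)$ and $(\delta^ae_1,\delta^be_2)$, and their distance is $|a-b|$.

This gives the dimension formula and (ii). The lattice $P+\delta^kP'$ has the exponents $\max(0,a+k)$ and $\max(0,b+k)$, and $P\cap\delta^kP'$ has the corresponding minima. In both cases, the difference of the exponents runs through the integers between $0$ and $a-b$, which proves (i). In particular, $P\cap P'$ is a sum of a shift of $P$ and a shift of $P'$, and (iii) follows.
\end{proof}

Intersections of integrable subspaces are in general not integrable, and the proof of (iii) depends on having two inputs. We combine it with an elementary observation.

\begin{lem}\label{lem:triple}
If the three pairwise intersections of subspaces $Q_1,Q_2,Q_3\subset\M$ are integrable, then so is $Q_1\cap Q_2\cap Q_3$.
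\end{lem}
\begin{proof}
Let $D_i$ be the annihilator of $Q_i$ in the algebraic dual of $\M$, and let $\omega\in Q_1\cap Q_2\cap Q_3$. For $i\ne j$, the 2-form $\D\omega$ vanishes on $D_i+D_j$, the annihilator of $Q_i\cap Q_j$. By bilinearity, it vanishes on $D_1+D_2+D_3$, the annihilator of $Q_1\cap Q_2\cap Q_3$.
\end{proof}

\begin{defn}
A pair $(p,q)$ of vertices of $T_+$ and $T_-$ is \emph{linearizable} if $P\cap F$ is integrable for all $P\in p$ and $F\in q$. The graph $\Lin$ has these pairs as its vertices. Two of them are adjacent if they agree in one entry and are adjacent in the other.
\end{defn}

For $(P_\Sigma,F_\Sigma)$, this is the integrability condition of the static feedback linearization test in \cite{AKM}. The lattices of a linearizable pair are themselves integrable, since $P=\bigcup_k(P\cap\delta^{-k}F)$ and likewise for $F$.

\begin{prop}\label{prop:fibers}
If $(p,q)$ and $(p',q)$ belong to $\Lin$, then so does $(p'',q)$ for every vertex $p''\in[p,p']$. The same holds with the roles of the two entries interchanged.
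\end{prop}
\begin{proof}
By Lemma~\ref{lem:tree}(i), every representative of $p''$ has the form $P\cap P'$ with $P\in p$ and $P'\in p'$. Let $F\in q$. The spaces $P\cap F$ and $P'\cap F$ are integrable by assumption, and $P\cap P'$ is integrable by Lemma~\ref{lem:tree}(iii). Now apply Lemma~\ref{lem:triple}.
\end{proof}

For any pair $(p,q)$, we call the smallest nonzero space among the $\delta^kP\cap F$ its \emph{base}. It is defined up to a shift. By Lemma~\ref{lem:normal} in the appendix, it has dimension one or two, and in the second case the shifts of any of its bases form a basis of $\M$. The base of $(p_\omega,q_\omega)$ is $\sn{\omega^1,\omega^2}$.

\begin{prop}\label{prop:connected}
Two flat coframes $\omega$ and $\bar\omega$ are equivalent if and only if $(p_\omega,q_\omega)$ and $(p_{\bar\omega},q_{\bar\omega})$ lie in the same connected component of $\Lin$. A path with $s$ edges yields a conversion by at most $s+2$ exchanges.
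\end{prop}
\begin{proof}
\emph{Necessity:} Let $\mathcal A_\omega$ consist of the pairs of classes of
\[
\sn{\omega^1_{[\le i]},\omega^2_{[\le0]}}\,,\quad\sn{\omega^1_{[\ge j]},\omega^2_{[\ge0]}}\,,\qquad i,j\in\mathbb Z\,.
\]
All intersections of their representatives are spanned by shifts of $\omega^1$ and $\omega^2$. Hence, $\mathcal A_\omega$ is a connected subset of $\Lin$. It contains $(p_\omega,q_\omega)$ and does not change if the components are scaled, shifted or permuted.

It remains to show that $\mathcal A_\omega$ meets $\mathcal A_{(\omega^1,\eta)}$ for every flat coframe $(\omega^1,\eta)$. Modulo the shifts of $\omega^1$, we have $\eta\equiv h(\delta)\omega^2$ and $\omega^2\equiv h'(\delta)\eta$ with Laurent polynomials satisfying $h'h=1$. Comparing highest and lowest powers shows that $h$ is a monomial. After scaling and shifting $\eta$, we thus have $\eta-\omega^2\in\sn{\omega^1_{[-k,k]}}$ for some $k$. The pair with $i=k$ and $j=-k$ then belongs to both sets.

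\emph{Sufficiency:} Consider an edge of $\Lin$, say with fixed $F$ and $P\subsetneq P'\subsetneq\delta P$. In the chain
\[
\cdots\subset\delta^kP\cap F\subset\delta^kP'\cap F\subset\delta^{k+1}P\cap F\subset\cdots
\]
of integrable spaces, the dimension grows by at most one per step. Its smallest nonzero member is therefore an integrable line that lies in the bases of both end points. Edges with fixed $P$ are treated symmetrically.

Let $c_1,\ldots,c_s$ span these lines along the path. In the list
\[
\omega^1,\ \omega^2,\ c_1,\ \ldots,\ c_s,\ \bar\omega^1,\ \bar\omega^2,
\]
any two neighbors lie, up to shifts, in a common base. Hence, they either agree up to a factor and a shift, or they form a flat coframe. After deleting repetitions of the first kind, the neighboring pairs form the required sequence of exchanges.
\end{proof}

We write $T_\pm(\omega)$ for the projections to $T_\pm$ of the component of $\Lin$ that contains $\mathcal A_\omega$. These are subtrees. By Propositions~\ref{prop:fibers} and~\ref{prop:connected}, they coincide for equivalent flat coframes and are \emph{disjoint} for inequivalent ones.

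\section{TAME AND WILD FLAT OUTPUTS}\label{sec:main}

We first derive the test and apply it to the one-sided cases. Then we construct wild flat outputs and examine how many there are.

\subsection{A Finite Test for Equivalence}

Definition~\ref{def:equiv} bounds neither the number nor the memory of the exchanges. Nevertheless, only finitely many candidates have to be examined.

\begin{thm}\label{thm:test}
Let $\omega$ and $\bar\omega$ be flat coframes of a two-input system \eqref{eq:sys}, related with memory at most $L$. Let $p_0,\ldots,p_a$ and $q_0,\ldots,q_b$ be the consecutive vertices of $[p_\omega,p_{\bar\omega}]$ and $[q_\omega,q_{\bar\omega}]$. Then $a,b\le2L$, and the following are equivalent.
\begin{enumerate}
\item The flat coframes $\omega$ and $\bar\omega$ are equivalent.
\item There is a sequence of linearizable pairs $(p_i,q_j)$ from $(p_0,q_0)$ to $(p_a,q_b)$ in which every step increases either $i$ or $j$ by one.
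\end{enumerate}
In this case, $a+b+2$ exchanges suffice.
\end{thm}
\begin{proof}
The bounds on $a$ and $b$ follow from Lemma~\ref{lem:tree}(ii). By Proposition~\ref{prop:connected}, it is enough to show that a shortest path in $\Lin$ between the two end points has the form (ii).

Suppose that its first entry leaves a vertex $p$ at $(p,q)$ and returns to it at $(p,q')$. This part of the path has at least $\dist(q,q')+2$ edges. By Proposition~\ref{prop:fibers}, it can be replaced by the shorter path $\{p\}\times[q,q']$, a contradiction. Since $T_+$ is a tree, the first entry therefore moves monotonically along $[p_\omega,p_{\bar\omega}]$. The same argument applies to the second entry.
\end{proof}

The vertices $p_i$ and $q_j$ are represented by $P_\omega+\delta^kP_{\bar\omega}$ and $F_\omega+\delta^kF_{\bar\omega}$ with $|k|\le L$. By Lemma~\ref{lem:normal}, each pair requires at most two integrability tests. Thus, the whole test consists of finite-dimensional linear algebra and at most $2(2L+1)^2$ applications of the Frobenius condition.

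\begin{cor}\label{cor:onesided}
Any two forward-flat outputs of a two-input system \eqref{eq:sys} are equivalent, and so are any two backward-flat outputs.
\end{cor}
\begin{proof}
Every forward-flat output satisfies $F_y=F_\Sigma$, and every backward-flat output satisfies $P_y=\delta P_\Sigma$. Hence $b=0$ or $a=0$, and (ii) follows from Proposition~\ref{prop:fibers}.
\end{proof}

Similarly, two flat outputs related by a static diffeomorphism are equivalent, since $a=b=0$.

\subsection{Construction of Wild Flat Outputs}

Let $y$ be a flat output around the equilibrium that vanishes there, and let $\alpha\ge1$. Let $G$ and $H$ be analytic functions of three variables without constant and linear terms, such that
\begin{equation}\label{eq:nondeg}
\partial_2\partial_3G(0)\ne0\,,\qquad\partial_1\partial_3H(0)\ne0\,.
\end{equation}
Consider the equations
\begin{equation}\label{eq:legendre}
\begin{aligned}
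\bar y^1&=y^1+G(y^1,y^2,\bar y^2)\,,\\
\bar y^2&=y^2_{[\alpha]}+H(y^1_{[\alpha]},y^2_{[\alpha]},\bar y^1)\,.
\end{aligned}
\end{equation}
By the implicit function theorem, they define $\bar y$ as an analytic function of $(y,y_{[\alpha]})$. After shifting the second equation back by $\alpha$ steps, they also give $y$ as an analytic function of $(\bar y_{[-\alpha]},\bar y)$. Hence, $\bar y$ is again a flat output around the equilibrium. We call it a \emph{Legendre transform of step $\alpha$} of $y$.

\begin{thm}\label{thm:wild}
Let $y$ be a flat output of a two-input system \eqref{eq:sys} around the equilibrium, and let $\bar y$ be a Legendre transform of step $\alpha$.
\begin{enumerate}
\item The flat outputs $y$ and $\bar y$ are not equivalent.
\item If $\alpha>4L$ with $L\ge1$, then they are not connected by any chain of flat coframes in which every step is an exchange or has memory at most $L$.
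\item If $y$ has the difference $d=0$, then every flat output equivalent to $\bar y$ has a difference $d\ge2\alpha$.
\end{enumerate}
\end{thm}

By (iii), even a linear system has flat outputs that require an arbitrarily large linearizing feedback, no matter how they are modified by exchanges.

For the proof, we measure how far a vertex $p$ with an integrable representative $P$ is from occurring in $\Lin$. For a future lattice $F$, let $\nu(P,F)$ be the supremum of the dimensions of the non-integrable spaces among $P\cap\delta^kF$, $k\in\mathbb Z$, with $\nu=0$ if there are none. We set
\[
\mu(p)=\min\{\nu(P,F):F\text{ an integrable future lattice}\}\,.
\]
In particular, $\mu$ vanishes on every subtree $T_+(\omega)$.

\begin{lem}\label{lem:mu}
The function $\mu$ satisfies the following bounds.
\begin{enumerate}
\item If flat coframes $\omega$ and $\eta$ are related with memory at most $L$, $L\ge1$, then $\mu\le8L-2$ on $[p_\omega,p_\eta]$.
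\item Let $P$, $F$ and $P\cap F$ be integrable. Suppose that every integrable $Q$ with $P\cap\delta F\subset Q\subset P\cap F$ satisfies $Q+\delta F=F$. Then $\mu(p)\ge\dim(P\cap F)-2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Every representative of a vertex of the segment has the form
\[
P=\delta^iP_\omega+\delta^jP_\eta=\delta^iP_\omega+\sn{\eta_{[i-L+1,j]}}
\]
with $|i-j|\le L$. If $i\ge2L-1$, then the last summand lies in $F_\omega$, and $P\cap F_\omega=\sn{\omega_{[0,i]},\eta_{[i-L+1,j]}}$ is integrable. Otherwise, $P\cap F_\omega\subset\sn{\omega_{[0,4L-2]}}$, which has dimension $8L-2$.

(ii) Take any integrable future lattice, and let $F'$ be the smallest of its shifts that contains $\delta F$. By minimality, $F\not\subset F'$. The space $F\cap F'$ is integrable by the mirror image of Lemma~\ref{lem:tree}(iii). If $P\cap F'$ were integrable, then so would be $Q=P\cap F\cap F'$, by Lemma~\ref{lem:triple}. The hypothesis would give $F=Q+\delta F\subset F'$, a contradiction. Thus, $P\cap F'$ is not integrable. It contains $P\cap\delta F$, whose codimension in $P\cap F$ is at most two.
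\end{proof}

We can now prove Theorem~\ref{thm:wild}.

\begin{proof}
Put $Y=\sn{\D y}$ and $\bar Y=\sn{\D\bar y}$. Differentiating \eqref{eq:legendre} shows that
\begin{align*}
\theta&=\D\bar y^1-\partial_3G\,\D\bar y^2\ \in\ Y\cap\bar Y\,,\\
\sigma&=\D\bar y^2-\partial_3H\,\D\bar y^1\ \in\ \bar Y\cap\delta^\alpha Y\,.
\end{align*}
At the equilibrium, $\theta=\D\bar y^1=\D y^1$ and $\sigma=\D\bar y^2=\D y^2_{[\alpha]}$. Consequently, $Y=\sn{\theta,\D y^2}$ and $\bar Y=\sn{\sigma,\D\bar y^1}$, whereas $\D\bar y^2\notin Y$ and $\D y^1_{[\alpha]}\notin\bar Y$. The form $\theta$ involves only the three variables $y^1,y^2,\bar y^2$, and $\sigma$ only $y^1_{[\alpha]},y^2_{[\alpha]},\bar y^1$. Hence,
\begin{equation}\label{eq:contact}
\begin{aligned}
\D\theta&\equiv\lambda_1\,\D y^2\wedge\D\bar y^2&&\bmod\theta\,,\\
\D\sigma&\equiv\lambda_2\,\D y^1_{[\alpha]}\wedge\D\bar y^1&&\bmod\sigma\,.
\end{aligned}
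\end{equation}
Up to sign, the values of $\lambda_1,\lambda_2$ at the equilibrium are the derivatives \eqref{eq:nondeg}, so both are nonzero.

\emph{The connecting segment.} For $0\le j\le\alpha$, consider the integrable lattices
\[
P^j=\sn{\D y_{[\le\alpha-1]},\D\bar y_{[\le j-1]}}\,,\quad
F^j=\sn{\D y_{[\ge j]},\D\bar y_{[\ge0]}}\,.
\]
The space $\M$ is the direct sum of the spaces $\M_i=\sn{\D y_{[k]}:k\equiv i\bmod\alpha}$, $0\le i<\alpha$. Because of
\[
\bar Y\subset Y+\delta^\alpha Y\,,\qquad Y\subset\delta^{-\alpha}\bar Y+\bar Y\,,
\]
the lattices decompose accordingly. For $i\ge j$, the parts of $P^j$ and $F^j$ in $\M_i$ are spanned by the $\D y_{[k]}\in\M_i$ with $k\le i$ and $k\ge i$, respectively. For $i<j$, the same holds with $\bar y$ in place of $y$. Therefore,
\begin{equation}\label{eq:Xj}
X^j:=P^j\cap F^j=\sn{\D\bar y_{[0,j-1]},\D y_{[j,\alpha-1]}}
\end{equation}
is integrable and has dimension $2\alpha$.

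Furthermore, $P^0\in p_y$, $P^\alpha\in p_{\bar y}$, and $P^\alpha$ exceeds $P^0$ by exactly one dimension in each $\M_i$. In particular, $\delta^\alpha Y\not\subset P^\alpha$, so that $\delta P^0\not\subset P^\alpha$. By Lemma~\ref{lem:tree}, the segment $[p_y,p_{\bar y}]$ has length $\alpha$, and its vertices $p_j$ are the classes of the $P^j$.

The form of \eqref{eq:legendre} is preserved if we replace $\delta$ by $\delta^{-1}$, $y$ by $(y^2,y^1)$, and $\bar y$ by $(\bar y^2,\bar y^1)_{[-\alpha]}$. Thus, all conclusions about $T_+$ have mirror images in $T_-$.

\emph{The case $\alpha=1$.} In Theorem~\ref{thm:test} we have $a=b=1$, so a sequence as in (ii) must contain $(p_y,q_{\bar y})$ or $(p_{\bar y},q_y)$. Since $F_{\bar y}=\delta F_y+\sn{\D\bar y^1}$, the space $P_y\cap F_{\bar y}$ is one-dimensional and hence equal to $\sn\theta$. Likewise, $P_{\bar y}=P_y+\sn{\D\bar y^2}$ gives $P_{\bar y}\cap\delta F_y=\sn\sigma$. By \eqref{eq:contact}, neither space is integrable. This proves (i) for $\alpha=1$.

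\emph{The case $\alpha\ge2$.} Let $0<j<\alpha$, and let $Q$ be integrable with $P^j\cap\delta F^j\subset Q\subset X^j$. Both $\theta_{[j]}\in\delta^jY\cap\delta^j\bar Y$ and $\sigma\in\bar Y\cap\delta^\alpha Y$ belong to $P^j\cap\delta F^j$, and hence to $Q$.

By \eqref{eq:contact}, the forms $\D y^2_{[j]}$ and $\D\bar y^2_{[j]}$ are then linearly dependent modulo $Q$. By \eqref{eq:Xj}, the first lies in $X^j$ and the second does not. Hence $\D y^2_{[j]}\in Q$. In the same way, $\D\bar y^1\in X^j$ and $\D y^1_{[\alpha]}\notin X^j$ imply $\D\bar y^1\in Q$. Thus, $Q$ contains $\delta^jY+\bar Y$, and $Q+\delta F^j=F^j$. Lemma~\ref{lem:mu}(ii) yields
\begin{equation}\label{eq:mubig}
\mu(p_j)\ge2\alpha-2>0\,,\qquad0<j<\alpha\,.
\end{equation}
If $y$ and $\bar y$ were equivalent, the whole segment would lie in $T_+(y)$, where $\mu=0$. This completes the proof of (i).

\emph{Proof of (ii).} Since $T_+$ is a tree, the segments belonging to the steps of any chain from $y$ to $\bar y$ cover $[p_y,p_{\bar y}]$. On the segment of an exchange we have $\mu=0$, and on the others $\mu\le8L-2$ by Lemma~\ref{lem:mu}(i). With \eqref{eq:mubig}, this forces $\alpha\le4L$.

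\emph{Proof of (iii).} For any flat output $z$ with multi-indices $R_1,R_2$, the lattices $P=\sn{\D z_{[\le R_2-1]}}$ and $F=\sn{\D z_{[\ge-R_1]}}$ contain $P_\Sigma$ and $F_\Sigma$, and their classes form a pair in $\mathcal A_z$. The natural map $P\cap F\to P/P_\Sigma\oplus F/F_\Sigma$ has the kernel $X$, and it is onto because of $P_\Sigma+F_\Sigma=\M$. Since $\dim(P\cap F)=\#R$, we get
\begin{equation}\label{eq:d}
d=\dim(P/P_\Sigma)+\dim(F/F_\Sigma)\,.
\end{equation}
For $z=y$, this shows that the classes of $P_\Sigma$ and $F_\Sigma$ lie in $T_+(y)$ and $T_-(y)$. The subtrees $T_+(y)$ and $T_+(\bar y)$ are disjoint and avoid the interior vertices of $[p_y,p_{\bar y}]$, so their distance is $\alpha$. The same holds in $T_-$. If $z$ is equivalent to $\bar y$, both terms in \eqref{eq:d} are therefore at least $\alpha$, by Lemma~\ref{lem:tree}(ii).
\end{proof}

\begin{example}
For the system \eqref{eq:intro}, the functions $y=(x^1,x^2)$ and $\bar y=(x^1+x^2x^3,x^3)$ satisfy
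\[
\bar y^1=y^1+y^2\bar y^2\,,\qquad\bar y^2=y^2_{[1]}+y^1_{[1]}\bar y^1\,,
\]
or explicitly
\begin{equation}\label{eq:explicit}
\bar y^1=\frac{y^1+y^2y^2_{[1]}}{1-y^2y^1_{[1]}}\,,\qquad
\bar y^2=\frac{y^2_{[1]}+y^1y^1_{[1]}}{1-y^2y^1_{[1]}}\,.
\end{equation}
Since $x^3=\bar y^2$, the pair $y$ is a forward-flat output around the origin. The pair $\bar y$ is a Legendre transform of step one, and $\bar y_{[1]}$ is a backward-flat output. By Corollary~\ref{cor:onesided} and Theorem~\ref{thm:wild}, no forward-flat output of this system is equivalent to any backward-flat output.

Read as a two-channel filter, \eqref{eq:explicit} has finite memory and an inverse with finite memory. In contrast to the linear case \cite{DS}, it is not a composition of nonlinear lifting steps, delays and static diffeomorphisms near the origin.
\end{example}

The next example shows that wild pairs also occur among the natural flat outputs of a standard system.

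\begin{example}
Consider the system
\begin{equation*}
\begin{aligned}
x^{1,+}&=u^1\\
x^{2,+}&=u^2\\
x^{3,+}&=x^3+(\varepsilon-x^2)u^1+(\varepsilon+x^1)u^2\,.
\end{aligned}
\end{equation*}
For $\varepsilon=0$, it is the exact discretization of the Brockett integrator, with the next values of $x^1,x^2$ as inputs. The functions
\[
y=(x^1,\,x^3+(\varepsilon-x^2)u^1)\,,\quad z=(x^2,\,x^3+(\varepsilon+x^1)u^2)
\]
satisfy
\begin{align*}
y^2-y^2_{[-1]}&=\varepsilon y^1_{[1]}+(\varepsilon+y^1_{[-1]}-y^1_{[1]})\,x^2\,,\\
z^2-z^2_{[-1]}&=\varepsilon z^1_{[1]}+(\varepsilon-z^1_{[-1]}+z^1_{[1]})\,x^1\,.
\end{align*}
Hence, both define flat coframes, and for $\varepsilon\ne0$ they are flat outputs around the origin. The same formulas give
\begin{align*}
\sn{\D y^1_{[\le1]},\D y^2_{[\le0]}}&=P_\Sigma+\sn{\D u^1}\,,\\
\sn{\D z^1_{[\le1]},\D z^2_{[\le0]}}&=P_\Sigma+\sn{\D u^2}\,.
\end{align*}
Thus, $T_+(y)$ and $T_+(z)$ contain two different neighbors of the class $p_\Sigma$ of $P_\Sigma$.

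The space $P_\Sigma\cap\delta F_\Sigma$ is spanned by $\theta=\D x^3+u^2\D x^1-u^1\D x^2$, with $\D\theta=\D u^2\wedge\D x^1-\D u^1\wedge\D x^2$. An integrable $Q\subset X$ that contains $\theta$ must therefore contain $\D x^1$ and $\D x^2$, so that $Q=X$. Lemma~\ref{lem:mu}(ii) gives $\mu(p_\Sigma)\ge1$. Since every path from $T_+(y)$ to $T_+(z)$ passes through $p_\Sigma$, the flat outputs $y$ and $z$ are not equivalent.

Moreover, $\nu(P_\Sigma,F_\Sigma)=1$, so that $\mu(p_\Sigma)=1$. By \eqref{eq:mubig}, this value does not occur on the segment of any Legendre transform. For $\varepsilon\ne0$, the flat outputs $y$ and $z$ thus remain disconnected if the exchanges are combined with Legendre transformations of all steps and their inverses.
\end{example}

\subsection{The Group of Changes of the Flat Output}Fix a flat output $y$ around the equilibrium that vanishes there. Every other such flat output $z$ defines, by the substitution $y_{[k]}\mapsto z_{[k]}$, an automorphism $\gamma$ of $\mathcal O$ with $\gamma y=z$. These automorphisms form a group $\Gamma$. They commute with $\delta$ and $\D$, and hence act on $T_+$, $T_-$ and $\Lin$. We call $\gamma$ tame if $\gamma y$ is equivalent to $y$.

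\begin{thm}\label{thm:group}
For every two-input system \eqref{eq:sys} that is flat around the equilibrium, there is a homomorphism $\chi$ from $\Gamma$ onto a free group of uncountable rank whose kernel contains all tame elements. In particular, there are uncountably many pairwise inequivalent flat outputs, and every countable group is a quotient of $\Gamma$.
\end{thm}
\begin{proof}
For $\alpha=1$, the two equations \eqref{eq:legendre} define germs of hypersurfaces in $\mathbb R^2\times\mathbb R^2$. We denote them by $N_G$, in the coordinates $(y,\bar y)$, and by $N_H$, in the coordinates $(\bar y,y_{[1]})$. Call two such germs similar if a product of two local analytic diffeomorphisms of $(\mathbb R^2,0)$ maps one onto the other.

The 10-jets of the admissible functions $G$ form an open subset of a space of dimension $\binom{13}{3}-4=282$. The 10-jets of pairs of diffeomorphisms form a manifold of dimension $4\binom{12}{2}-4=260$. Thus, each similarity class accounts for a set of jets of measure zero, and there are uncountably many classes. Fix $H$, and choose an uncountable family $G_s$, $s\in S$, such that the $N_{G_s}$ are similar neither to each other nor to $N_H$. Let $\bar y_s=\gamma_sy$ be the corresponding Legendre transforms, and $e_s=(p_y,p_{\bar y_s})$ the corresponding oriented edges of $T_+$.

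\emph{Claim:} No $\gamma\in\Gamma$ maps $e_s$ to $e_t$ with $t\ne s$, or to the reverse of any $e_t$.

The end points of $e_s$ determine two different components of $\Lin$. Their projections $T_-(y)$ and $T_-(\bar y_s)$ are disjoint subtrees, so $(q_y,q_{\bar y_s})$ is the only edge that joins them. Consequently, $e_s$ determines the pairs $(p_y,q_y)$ and $(p_{\bar y_s},q_{\bar y_s})$, and hence their bases $Y$ and $\bar Y_s$ up to shifts. This construction commutes with the action of $\Gamma$. Note also that the largest $i$ with $Y\cap\delta^i\bar Y_s\ne0$ is $0$, and the largest $i$ with $\bar Y_s\cap\delta^iY\ne0$ is $1$.

If $\gamma e_s=e_t$, it follows that $\gamma Y=\delta^kY$ and $\gamma\bar Y_s=\delta^k\bar Y_t$ with the same $k$. Two flat outputs around the equilibrium whose differentials have the same span are analytic functions of each other. Hence,
\[
\gamma y=\phi(\delta^ky)\,,\qquad\gamma\bar y_s=\psi(\delta^k\bar y_t)
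\]
with local diffeomorphisms $\phi$ and $\psi$. The map $(y,\bar y_t)$ is a submersion onto $N_{G_t}$, and $(\gamma y,\gamma\bar y_s)$ takes its values in $N_{G_s}$. Thus, $\phi\times\psi$ maps $N_{G_t}$ onto $N_{G_s}$, and $s=t$.

If $\gamma e_s$ is the reverse of $e_t$, we obtain $\gamma Y=\delta^k\bar Y_t$ and $\gamma\bar Y_s=\delta^{k+1}Y$ instead. The same argument then shows that $N_{G_s}$ is similar to $N_H$, which was excluded. This proves the claim.

We can therefore label the oriented edges in the orbit of $e_s$ by $s$, their reverses by $s^{-1}$, and all other edges by $1$. Let $\chi(\gamma)$ be the product of the labels along a path from $p_y$ to $\gamma p_y$, taken in the free group on $S$. Since $T_+$ is a tree, this product does not depend on the path. Going from $p_y$ via $\gamma p_y$ to $\gamma\gamma'p_y$, and using the invariance of the labels, gives $\chi(\gamma\gamma')=\chi(\gamma)\chi(\gamma')$. Because of $\chi(\gamma_s)=s$, the homomorphism is onto.

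Every edge with a nontrivial label joins the subtrees of two inequivalent flat outputs. For tame $\gamma$, the segment $[p_y,\gamma p_y]$ lies in $T_+(y)$, and hence $\chi(\gamma)=1$. Finally, $\chi(\gamma_s^{-1}\gamma_t)\ne1$ for $s\ne t$, so the $\bar y_s$ are pairwise inequivalent.
\end{proof}

\appendix

The following lemma is a version of the infinitesimal Brunovsk\'y form of \cite{AKM} for an arbitrary pair of lattices.

\begin{lem}\label{lem:normal}
Let $P$ be a past lattice, $F$ a future lattice, and $X_k=\delta^kP\cap F$. There are integers $k_1\le k_2$ and 1-forms $\eta^1,\eta^2$, whose shifts form a basis of $\M$, such that
\begin{equation}\label{eq:normal}
X_k=\sn{\eta^1_{[0,k-k_1]},\eta^2_{[0,k-k_2]}}\,,\qquad k\in\mathbb Z\,.
\end{equation}
The pair is linearizable if and only if $X_{k_1}$ and $X_{k_2}$ are integrable.
\end{lem}
\begin{proof}
Comparison with the lattices of a flat coframe shows that the $X_k$ are finite-dimensional, vanish for sufficiently negative $k$, and have the union $F$. The projection of $X_k$ to the two-dimensional space $F/\delta F$ has the kernel $\delta^kP\cap\delta F=\delta X_{k-1}$.

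Let $k_j$ be the first index for which the image of this projection has dimension at least $j$. Choose $\eta^j\in X_{k_j}$ such that their images form a basis of $F/\delta F$. By induction on $k$, the forms in \eqref{eq:normal} are a basis of $X_k$. Taking unions, the $\eta_{[\ge0]}$ form a basis of $F$, and all shifts of $\eta$ form a basis of $\M=\bigcup_k\delta^{-k}F$. Finally, by \eqref{eq:normal}, every nonzero $X_k$ is a sum of shifts of $X_{k_1}$ and $X_{k_2}$, which gives the last statement.
\end{proof}

\end{document}
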